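# The Sample Complexity of Spectral Matching under Optimal Eigenvector Selection in Gaussian Shuffled Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral matching estimates the permutation in shuffled linear regression by aligning the absolute values of selected eigenvectors of two covariance matrices. We determine how many samples it needs for exact recovery when the eigenvectors are selected in the best possible way. We assume an i.i.d. Gaussian $m\times n$ sensing matrix whose aspect ratio tends to a positive constant other than one, standard Gaussian features, white Gaussian noise of fixed power, and $t\ge m$ samples. The answer is $t\asymp m^{4/3}(\ln m)^{2/3}$. If $t$ is of smaller order, then with high probability all subsets of eigenvectors fail simultaneously, so even an oracle selection rule fails. If $t$ is of larger order, the leading $\Theta(\ln m)$ eigenvectors succeed. Selecting a constant fraction of the eigenvectors is polynomially worse and requires $t\gtrsim m^{3/2}\sqrt{\ln m}$.

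## I. Introduction

In shuffled linear regression (SLR), one observes
$$\mathbf y_i=\boldsymbol\Pi^\star\mathbf A\mathbf x_i+\mathbf n_i,\qquad i=1,\dots,t,\tag{1}$$
where $\mathbf A\in\mathbb R^{m\times n}$ is known, $\boldsymbol\Pi^\star$ is an unknown permutation matrix, the $\mathbf x_i$ are latent features, and the $\mathbf n_i$ are noise vectors.

Liu and Scaglione [1] proposed a spectral method for the regime of many samples. It selects $k$ eigenvectors of the known signal covariance, pairs them with the corresponding sample eigenvectors, and solves Umeyama's assignment problem [2] on their absolute values. The selection is a design choice, also studied in [3]. For bounded measurements and $k\gtrsim\ln m$, Theorem 2 of [1] states an error probability of order $\sqrt{m^3k^5/(\delta^2t)}$, where $\delta$ is the smallest selected spectral gap. The reconstruction guarantee in Theorem 3 of [1] asks for $k\gtrsim n$.

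For a Gaussian sensing matrix with $n\asymp m$, the gaps between nonzero eigenvalues are at most $m^{-2/3+o(1)}$. The stated error bound is then small only for $t\ge m^{13/3-o(1)}$. This paper determines how far a better analysis and a better selection rule can lower that requirement.

### A. Related Work

Statistical limits for a single measurement vector were obtained in [4], [5]. Minimax rates for aligning covariance matrices were derived in [6], for estimators that search over all permutations.

Spectral alignment has mostly been analyzed for correlated Wigner matrices, whose noise variance plays the role of $m/t$. Ref. [7] located the threshold for matching by the leading eigenvector alone. Ref. [8] observed numerically that Umeyama's method with all eigenvectors fails beyond noise level $m^{-1/4}$, which corresponds to $t=m^{3/2}$. It also introduced a more robust method that couples all pairs of eigenvectors. Ref. [9] analyzed a sign-search variant for Gram matrices of rank $O(\ln m)$, and [10] treated high-dimensional point clouds by counting trees. None of these works gives a lower bound over all eigenvector selections.

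The leading eigenvector of a Wigner matrix loses stability at noise variance $m^{-1/3}$ [11], [12], and this is the origin of our exponent $4/3$. That fact alone does not decide whether matching succeeds. Unstable eigenvectors keep small overlaps [13], and the assignment problem adds many of them up.

Several tools used below are borrowed:

- Rotations of the population eigenbasis were used for lower bounds in [14].
- Lemma 2 uses the method of characteristics for resolvents, as in [15], and is a finite-sample relative of exact separation [16].
- The fractional matching in Lemma 3 follows the soft-covering idea of [17].
- The eigenvalue counting argument in Appendix A follows [18].

### B. Our Contributions

In the Gaussian model of Section II, put $t^\star=m^{4/3}(\ln m)^{2/3}$.

- We show that the probability that *some* subset of eigenvectors recovers $\boldsymbol\Pi^\star$ is $O((t/t^\star)^{3/2})+o(1)$. The same bound holds for nonnegative weights computed from the eigenvalues.
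- We show that the leading $\Theta(\ln m)$ eigenvectors fail with probability $O(\sqrt{t^\star/t})+o(1)$. The two bounds match up to a constant factor in $t$.
- We show that any selection of at least $k\ge\ln m$ eigenvectors requires $t\gtrsim m^{4/3}k^{1/6}\sqrt{\ln m}$.

### C. Organization and Notations

Section II specifies the model. Section III relates spectral matching to eigenvector overlaps. Section IV states the main theorems, and Section V concludes. Proofs are in the appendices.

Bold letters denote vectors and matrices, $\mathbf e_a$ is a standard basis vector, and $|\mathbf x|$ is the entrywise absolute value. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Positive constants $c,C$, and those implicit in $\lesssim$, depend only on the parameters $\gamma,\sigma,\kappa$ introduced below. Terms $o(1)$ vanish as $m\to\infty$, uniformly in $t$ and $k$.

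## II. Problem Formulation

We make the following assumptions in (1).

1. The entries of $\mathbf A$ are i.i.d. $\mathcal N(0,1/m)$, and $n/m\to\gamma\in(0,\infty)\setminus\{1\}$.
2. The vectors $\mathbf x_i\sim\mathcal N(\mathbf 0,\mathbf I_n)$ and $\mathbf n_i\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_m)$ are independent of each other and of $\mathbf A$, with $\sigma\ge0$ fixed.
3. The sample size satisfies $t\ge m$.

Apart from the column normalization of $\mathbf A$, this is the model of the least-squares experiments in [1].

Let $r=\min\{m,n\}$. Denote by $\mathbf v_a$ the eigenvectors of $\mathbf A\mathbf A^T$, with eigenvalues $\lambda_1>\dots>\lambda_r>0$ and $\lambda_a=0$ for $a>r$. Denote by $\mathbf u_a$ the eigenvectors of $\frac1t\sum_i\mathbf y_i\mathbf y_i^T-\sigma^2\mathbf I_m$, also in decreasing order of eigenvalue. Given a nonempty $\mathcal A\subset\{1,\dots,r\}$ and weights $w_a>0$, spectral matching solves
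$$\max_{\boldsymbol\Pi}\ \sum_{a\in\mathcal A}w_a\,|\mathbf u_a|^T\boldsymbol\Pi\,|\mathbf v_a|\tag{2}$$
over permutation matrices. Equal weights give the estimator of [1]. Let $\mathcal E(\mathcal A)$ be the event that $\boldsymbol\Pi^\star$ is a maximizer of (2) with equal weights.

## III. Spectral Matching and Eigenvector Overlaps

We may take $\boldsymbol\Pi^\star=\mathbf I_m$. By rotational invariance, $\mathbf V=[\mathbf v_1,\dots,\mathbf v_m]$ can be chosen Haar distributed on $SO(m)$ and independent of the eigenvalues. Put $\ell_j=\lambda_j+\sigma^2$ and $\boldsymbol\Sigma=\operatorname{diag}(\ell_j)$. The data matrix equals $\mathbf V\boldsymbol\Sigma^{1/2}\mathbf W$, where $\mathbf W$ is standard Gaussian and independent of $(\mathbf V,\boldsymbol\Sigma)$.

Let $\mathbf O=[\mathbf o_1,\mathbf o_2,\dots]$ contain the ordered eigenvectors of
$$\mathbf S=\tfrac1t\boldsymbol\Sigma^{1/2}\mathbf W\mathbf W^T\boldsymbol\Sigma^{1/2}.\tag{3}$$
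Then $\mathbf u_a=\mathbf V\mathbf o_a$, and $\mathbf V$ is independent of $(\boldsymbol\Sigma,\mathbf S,\mathbf O)$. The *overlaps* are $\rho_a=\mathbf v_a^T\mathbf u_a=\mathbf e_a^T\mathbf o_a$.

### A. Overlap Bounds

The next two lemmas concern (3) for any deterministic spectrum $\kappa\ge\ell_1\ge\dots\ge\ell_p\ge1/\kappa$, with $2\le p\le t$. If $\sigma=0$, we apply them to the nonzero block of $\boldsymbol\Sigma$.

**Lemma 1 (Crowded eigenvalues).** Let $g>0$ and $2\le L_*\le p$. Suppose that, for every integer $2\le L\le L_*$, at least $L$ of the $\ell_j$ lie within distance $Lg$ of $\ell_a$. Then
$$\mathbb E\ln\frac1{1-\rho_a^4}\lesssim\ln(1+t^2g^4)+L_*^{-2}.$$

*Proof:* See Appendix B. ∎

**Lemma 2 (Isolated eigenvalues).** If $\ell_a$ is simple, then
$$\mathbb E(1-\rho_a^2)\lesssim\beta_a\triangleq\Big(\frac1t\sum_{j\ne a}\frac1{(\ell_j-\ell_a)^2}\Big)^{1/2}.$$

*Proof:* See Appendix C. ∎

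Lemma 2 does not require $\|\mathbf S-\boldsymbol\Sigma\|$ to be smaller than the gap. This matters at $t=t^\star$, where the perturbation has norm about $m^{-1/6}$ and the leading gaps are about $m^{-2/3}$.

### B. The Assignment Step

In the next two lemmas, $\mathbf O$ is a fixed orthogonal matrix, only $\mathbf V$ is random, and $m$ is sufficiently large. Let $\phi(\rho)$ be the covariance of the absolute values of two standard Gaussians with correlation $\rho$:
$$\phi(\rho)=\tfrac2\pi\big(\sqrt{1-\rho^2}+\rho\arcsin\rho-1\big).$$
Since $\phi'(\rho)=\frac2\pi\arcsin\rho$, we have
$$0\le\phi(\rho)\le\rho^2,\qquad\phi(\eta)-\phi(\rho)\ge(\eta^2-\rho^2)/\pi\quad\text{for }\eta\ge|\rho|.\tag{4}$$

**Lemma 3 (Failure).** Let $\sum_{a\in\mathcal A}w_a^2=1$. Suppose that numbers $\eta_a\in[0,1)$ satisfy
$$\sum_{a\in\mathcal A}\ln\frac1{1-\eta_a^4}\le\frac{\ln m}{160},\qquad\Gamma\triangleq\sum_{a\in\mathcal A}w_a\big(\phi(\eta_a)-\phi(\rho_a)\big)\ge m^{-1/200}.$$
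Then $\boldsymbol\Pi^\star$ maximizes (2) with probability at most $2e^{-cm\Gamma^2}$.

**Lemma 4 (Success).** There is an absolute constant $K$ with the following property. If $k=|\mathcal A|\ge K\ln m$ and $\sum_{a\in\mathcal A}(1-\rho_a^2)\le k/50$, then $\boldsymbol\Pi^\star$ is the unique maximizer of (2) with equal weights, with probability $1-O(1/m)$.

*Proofs:* See Appendix D. ∎

Lemma 3 says that wrong permutations can imitate any overlaps $\eta_a$ within a logarithmic budget. The true permutation loses when its own overlaps fit inside that budget.

## IV. Performance Analysis

### A. A Lower Bound for All Selection Rules

**Theorem 1.** Under the assumptions of Section II,
$$\Pr\Big(\bigcup_{\mathcal A}\mathcal E(\mathcal A)\Big)\le C\,(t/t^\star)^{3/2}+o(1).$$
The same bound holds for the probability that $\boldsymbol\Pi^\star$ maximizes (2) when $\mathcal A$ and the weights are arbitrary functions of the population and sample eigenvalues.

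*Proof:* See Appendix E. ∎

The union is inside the probability. Hence the first statement covers rules that inspect the eigenvectors, try every subset, or know $\boldsymbol\Pi^\star$.

### B. A Matching Upper Bound

**Theorem 2.** Under the assumptions of Section II, let $K\ln m\le k\le r/8$, and let $\widehat{\boldsymbol\Pi}$ solve (2) with $\mathcal A=\{1,\dots,k\}$ and equal weights. Then
$$\Pr(\widehat{\boldsymbol\Pi}\ne\boldsymbol\Pi^\star)\le C\sqrt{m^{4/3}k^{2/3}/t}+o(1).$$

*Proof:* See Appendix F. ∎

For $k=\lceil K\ln m\rceil$, the bound is $C\sqrt{t^\star/t}+o(1)$. Thus, for every fixed target success probability in $(0,1)$, optimally selected spectral matching has sample complexity $\Theta(t^\star)$. On the success event, the subsequent estimate of the features coincides with the one computed from the true permutation.

### C. The Cost of Many Eigenvectors

**Theorem 3.** Under the assumptions of Section II, for $\ln m\le k_0\le r$,
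$$\Pr\Big(\bigcup_{|\mathcal A|\ge k_0}\mathcal E(\mathcal A)\Big)\le\frac{Ct}{m^{4/3}k_0^{1/6}\sqrt{\ln m}}+o(1).$$

*Proof:* See Appendix E. ∎

The choice $k\asymp n$ therefore needs $t\gtrsim m^{3/2}\sqrt{\ln m}$. For example, at $t=m^{1.4}$ the leading $\lceil K\ln m\rceil$ eigenvectors succeed with high probability, while every selection of linear size fails. We do not prove a matching upper bound for $k\gg\ln m$. The statements are asymptotic and do not predict the best $k$ at the sizes simulated in [1].

**Remark 1.** The exponent $4/3$ comes from the wider gaps at the spectral edges. Suppose instead that $\mathbf V$ is Haar and the $m$ eigenvalues are evenly spaced on $[1,2]$. Lemma 1 then applies with $g=1/m$, and the proof of Theorem 1 shows that every subset needs $t\gtrsim m^{3/2}\sqrt{\ln m}$.

**Remark 2.** The barrier belongs to the estimator (2). Exhaustive covariance matching succeeds once $t\ge Cm$; see Appendix G.

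## V. Conclusions

In Gaussian SLR with proportional dimensions, aspect ratio other than one and fixed noise power, optimally selected spectral matching recovers the permutation exactly from $\Theta(m^{4/3}(\ln m)^{2/3})$ samples. Logarithmically many leading eigenvectors attain this order, and no subset improves it. The sharp constant and the corresponding threshold for partial recovery are not determined here.

## Appendix A: Definitions and Quoted Results

We use the following published facts.

**(F1)** The group $SO(L)$ with the Frobenius metric has Ricci curvature $(L-2)/4$. Let $L\ge4$, and let $F''\ge-L/16$ along unit-speed geodesics. By the Bakry–Émery criterion [19, Sec. 4.4], the probability measure proportional to $e^{-F}d\mathbf R$ satisfies $\operatorname{Var}\varphi\le\frac{16}L\mathbb E\|\nabla\varphi\|_F^2$. For $1$-Lipschitz $\varphi$, it also satisfies $\Pr(|\varphi-\mathbb E\varphi|\ge y)\le2e^{-Ly^2/32}$.

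**(F2)** The singular values of a standard Gaussian $p\times t$ matrix, $p\le t$, lie within $\sqrt p+y$ of $\sqrt t$ with probability at least $1-2e^{-y^2/2}$ [20]. A locally Lipschitz function of a standard Gaussian vector satisfies $\mathbb E|\varphi-\mathbb E\varphi|^q\le C_q\mathbb E\|\nabla\varphi\|^q$ for $q\ge1$ [21].

**(F3)** A $2\times2$ corner of $\sqrt m\,\mathbf V$ is within total variation distance $C/m$ of a standard Gaussian matrix [22].

**(F4)** With $\lambda_\pm=(1\pm\sqrt{n/m})^2$, the variables $m^{2/3}(\lambda_1-\lambda_+)$ and $m^{2/3}(\lambda_r-\lambda_-)$ are tight [23].

**(F5)** Superpose the nonzero spectra of independent real Wishart matrices of shapes $m\times n$ and $(m+1)\times(n+1)$, and retain the even-numbered points. The result is distributed as the nonzero spectrum of a complex Wishart matrix of shape $m\times n$ [24]. Here all entries have variance $1/m$. The number of eigenvalues of the complex matrix in an interval $I$ is distributed as a sum of independent Bernoulli variables [25]. Its mean is $\mu(I)+O(1)$, uniformly in $I$ [26], where
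$$\mu(dx)=\frac m{2\pi x}\sqrt{(\lambda_+-x)(x-\lambda_-)}\,dx\quad\text{on }[\lambda_-,\lambda_+].$$

Let $N(I)$ count the nonzero $\lambda_a$ in $I$. By interlacing, deleting a row and a column changes such a count by $O(1)$. Hence (F5) gives $(\mathbb Ee^{\pm N(I)})^2\lesssim\exp((e^{\pm2}-1)\mu(I))$, and so
$$\mathbb Ee^{N(I)}\lesssim e^{4\mu(I)},\qquad\mathbb Ee^{-N(I)}\lesssim e^{-\mu(I)/4}.\tag{5}$$
In particular, every fixed $L^q$ norm of $N(I)$ is $O(1+\mu(I))$.

Partition $[\lambda_-,\lambda_+]$ from right to left into intervals $I_1,\dots,I_r$ of $\mu$-mass one. The length of $I_j$ is of order
$$\Delta_j=m^{-2/3}\hat\jmath^{-1/3},\qquad\hat\jmath=\min\{j,r+1-j\}.$$
Let $\mathcal G$ be the event that $\lambda_1,\dots,\lambda_r$ all lie within $m^{-2/3}\ln m$ of $[\lambda_-,\lambda_+]$. By (F4), $\Pr(\mathcal G)\to1$. On $\mathcal G$, all positive $\ell_j$ lie in $[1/\kappa,\kappa]$ for a constant $\kappa\ge\lambda_+$. Finally, put $\tau=t/m^{4/3}$.

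## Appendix B: Proof of Lemma 1

Fix a set $J\ni a$ of $L$ indices whose eigenvalues lie within $Lg$ of $\ell_a$. Let $SO(L)$ act on the rows of $\mathbf Y=\boldsymbol\Sigma^{1/2}\mathbf W$ indexed by $J$. Given $\mathbf Y$, draw $\mathbf R$ with density proportional to $e^{-F(\mathbf R)}$, where
$$F(\mathbf R)=\tfrac t2\operatorname{tr}(\boldsymbol\Sigma_J^{-1}\mathbf R\mathbf S_J\mathbf R^T)$$
and the subscript denotes the $J\times J$ block.

This density is proportional to the Gaussian density evaluated at $\mathbf R\mathbf Y$. Since the action preserves Lebesgue measure, $\mathbf R\mathbf Y$ has the same law as $\mathbf Y$. The sample eigenvectors of $\mathbf R\mathbf Y$ are the $\mathbf R\mathbf o_j$, so $|\rho_a|$ has the law of $|\mathbf e_a^T\mathbf R\mathbf o_a|$.

For a symmetric matrix, let $\operatorname{osc}$ denote its largest eigenvalue minus its smallest. Put
$$h=t\operatorname{osc}(\boldsymbol\Sigma_J^{-1})\operatorname{osc}(\mathbf S_J).$$

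**Two coordinates.** Take $L=2$. By (F2), $\mathbb Eh\lesssim tg(g+t^{-1/2})\lesssim1+tg^2$. In terms of the rotation angle, $F=\text{const}+\frac h4\cos(2\vartheta-\vartheta_0)$. The density of $\vartheta$ is therefore at most $C(1+h)$.

Also $1-(\mathbf e_a^T\mathbf R\mathbf o_a)^2\ge\sin^2(\vartheta-\vartheta_1)$ for some $\vartheta_1$ determined by $\mathbf Y$. Since $|\sin\vartheta|^{-1/2}$ is integrable,
$$\mathbb E(1-\rho_a^2)^{-1/4}\lesssim1+tg^2.\tag{6}$$

**Many coordinates.** Now take $L=\min\{\lfloor c_0/(tg^2)\rfloor,L_*\}$ with $c_0$ small. If $L<4$, then $tg^2\gtrsim1$ or $L_*<4$, and the lemma follows from (6) and Jensen's inequality.

Suppose $L\ge4$. By (F2), with probability at least $1-2e^{-L/2}$,
$$h\le Ct\,Lg\big(Lg+\sqrt{L/t}\big)\le CL(c_0+\sqrt{c_0})\le L/8.$$
Along the geodesic $e^{s\mathbf X}\mathbf R$, with $\mathbf X$ antisymmetric and $\|\mathbf X\|_F=1$, we have at $s=0$
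$$|F''|=\tfrac t2\big|\operatorname{tr}\big([\mathbf X,\boldsymbol\Sigma_J^{-1}][\mathbf X,\mathbf R\mathbf S_J\mathbf R^T]\big)\big|\le h/2.$$
Here we used $\|[\mathbf X,\mathbf B]\|_F\le\operatorname{osc}(\mathbf B)$ for symmetric $\mathbf B$. Thus (F1) applies whenever $h\le L/8$.

The function $\mathbf e_a^T\mathbf R\mathbf o_a$ is $1$-Lipschitz. Its conditional mean is zero, because negating row $a$ and one other row of $\mathbf R$ preserves $F$. Consequently,
$$\Pr(|\rho_a|\ge y)\le4e^{-Ly^2/32}\quad(0\le y\le1),$$
and $\mathbb E\rho_a^8\lesssim L^{-4}$.

Finally, $-\ln(1-\rho^4)\le\rho^4(1-\ln(1-\rho^2))$. Since $tg^2\le1$, the last factor has a bounded second moment by (6). The Cauchy–Schwarz inequality gives
$$\mathbb E\ln\frac1{1-\rho_a^4}\lesssim L^{-2}\lesssim t^2g^4+L_*^{-2}\lesssim\ln(1+t^2g^4)+L_*^{-2}.\qquad∎$$

## Appendix C: Proof of Lemma 2

Write $\beta=\beta_a$, which we may assume is smaller than a suitable constant. Note that $\beta\gtrsim t^{-1/2}$.

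Set $\omega=\ell_a-(\beta t)^{-1/2}$. For $j\ne a$ we have $|\ell_j-\ell_a|\ge(\beta^2t)^{-1/2}\ge2(\ell_a-\omega)$. Hence exactly $a$ of the $\ell_j$ exceed $\omega$, and
$$\big\|(\boldsymbol\Sigma-\omega\mathbf I)^{-1}-\sqrt{\beta t}\,\mathbf e_a\mathbf e_a^T\big\|_F^2\le4\beta^2t.\tag{7}$$
Put $\mathbf D=\mathbf I-\omega\boldsymbol\Sigma^{-1}$, $\mathbf G_0=\mathbf D^{-1}$ and $q=\operatorname{tr}(\mathbf G_0)/t$. Then $\|\mathbf D\|\lesssim1$ and $\|\mathbf G_0\|_F^2\lesssim\beta t$. Since $p\le t$, we also have $|q|\le C\sqrt\beta\le1/2$.

**Interpolation.** Let $\mathbf W_s$ be a $p\times t$ standard Brownian motion with $\mathbf W_1=\mathbf W$. Define
$$\mathbf P_s=\tfrac1t\mathbf W_s\mathbf W_s^T,\qquad\alpha_s=\frac1{1-qs},\qquad\mathbf H_s=\mathbf D-s\mathbf I+\alpha_s\mathbf P_s,\qquad\mathbf G_s=\mathbf H_s^{-1},$$
together with
$$\xi_1=\tfrac1t\operatorname{tr}(\mathbf G_s-\mathbf G_0),\qquad\xi_2=\tfrac1t\operatorname{tr}\big(\mathbf D(\mathbf G_s-\mathbf G_0)\big).$$

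We omit the subscript $s$. We have $d\mathbf P=\mathbf I\,ds+d\mathbf M$, where $d\mathbf M=(d\mathbf W\,\mathbf W^T+\mathbf W\,d\mathbf W^T)/t$. The Itô rules give
$$d\mathbf M\,\mathbf G\,d\mathbf M=\tfrac1t\big[\operatorname{tr}(\mathbf G\mathbf P)\mathbf I+\operatorname{tr}(\mathbf G)\mathbf P+\mathbf G\mathbf P+\mathbf P\mathbf G\big]ds.$$
Moreover, $\alpha'=q\alpha^2$ and $\alpha-1=qs\alpha$. Taking the trace of $\mathbf G\mathbf H=\mathbf I$ gives $\frac\alpha t\operatorname{tr}(\mathbf G\mathbf P)=s(q+\xi_1)-\xi_2$. The terms containing $q$ therefore cancel in Itô's formula, leaving
$$d\mathbf G=-\alpha\,\mathbf G\,d\mathbf M\,\mathbf G+\mathbf G\mathbf B\mathbf G\,ds,\tag{8}$$
$$\mathbf B=\alpha(s\xi_1-\xi_2)\mathbf I+\alpha^2\xi_1\mathbf P+\tfrac{\alpha^2}t(\mathbf G\mathbf P+\mathbf P\mathbf G).$$

**Stopping.** Let $T$ be the minimum of $1$ and the first time at which one of the following holds:
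$$\|\mathbf G-\mathbf G_0\|_F=\sqrt{\beta t},\qquad|\xi_1|+|\xi_2|=t^{-1/2},\qquad\|\mathbf P\|=9.$$
Up to time $T$, the matrix $\mathbf H$ is invertible, $\|\mathbf G\|_F^2\lesssim\beta t$, and $\|\mathbf B\|\lesssim t^{-1/2}$. The drift in (8) thus has nuclear norm $O(\beta\sqrt t)$.

For any matrix $\mathbf X$, the quadratic variation of $\operatorname{tr}(\mathbf X\,d\mathbf M)$ has rate at most $4\|\mathbf P\|\|\mathbf X\|_F^2/t$. Apply this to each entry of $\mathbf G\,d\mathbf M\,\mathbf G$, and to $\mathbf X=\mathbf G^2/t$ and $\mathbf X=\mathbf G\mathbf D\mathbf G/t$. The Itô isometry yields
$$\mathbb E\|\mathbf G_T-\mathbf G_0\|_F^2\lesssim\beta^2t,\qquad\mathbb E\big(\xi_1(T)^2+\xi_2(T)^2\big)\lesssim\beta^2/t.\tag{9}$$
By Markov's inequality, the first two stopping conditions occur with probability $O(\beta)$. By Lévy's maximal inequality and (F2), the third has probability at most $4e^{-t/2}\lesssim\beta$.

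**Conclusion.** Suppose that none of the three occurs. Then
$$\mathbf H_1=\boldsymbol\Sigma^{-1/2}(\alpha_1\mathbf S-\omega\mathbf I)\boldsymbol\Sigma^{-1/2}$$
has the same inertia as $\mathbf H_0$, so $\alpha_1\mathbf S-\omega\mathbf I$ has exactly $a$ positive eigenvalues. The largest eigenvalue of its inverse therefore has eigenvector $\mathbf o_a$. By (7) and (9),
$$(\alpha_1\mathbf S-\omega\mathbf I)^{-1}=\boldsymbol\Sigma^{-1/2}\mathbf G_1\boldsymbol\Sigma^{-1/2}=\sqrt{\beta t}\,(\mathbf e_a\mathbf e_a^T+\mathbf E),$$
where $\|\mathbf E\|_F^2$ has expectation $O(\beta)$ on this event. The Davis–Kahan bound $1-\rho_a^2\le4\|\mathbf E\|^2$ [27] completes the proof. ∎

## Appendix D: Proofs of Lemmas 3 and 4

Let $\mathbf z_i$ be the rows of $\mathbf Z=\sqrt m\,\mathbf V$. The $(i,a)$ entry of $\sqrt m\,[\mathbf u_1,\mathbf u_2,\dots]$ is then $\mathbf o_a^T\mathbf z_i$.

### Proof of Lemma 3

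Put $f(x)=|x|-\sqrt{2/\pi}$ and
$$d(\mathbf x,\mathbf y)=\sum_{a\in\mathcal A}w_af(x_a)f(\mathbf o_a^T\mathbf y),\qquad\Psi_b(\mathbf Z)=\frac1b\max_\pi\sum_{i=1}^b\big[d(\mathbf z_i,\mathbf z_{\pi(i)})-d(\mathbf z_i,\mathbf z_i)\big],$$
where $\pi$ ranges over the permutations of $\{1,\dots,b\}$. Centering the absolute values does not change the maximizers of (2). Thus the identity is a maximizer exactly when $\Psi_m(\mathbf Z)=0$.

Each column of $f(\mathbf Z)$ and $f(\mathbf Z\mathbf O)$ has norm at most $2\sqrt m$, and $\sum w_a^2=1$. It follows that $\Psi_m$ is an $8$-Lipschitz function of $\mathbf V$. By (F1), it suffices to show that $\mathbb E\Psi_m\ge\Gamma/4$.

Take $b=\lceil m^{1/40}\rceil$. Optimizing separately on disjoint blocks of $b$ rows gives
$$\mathbb E\Psi_m(\mathbf Z)\ge\tfrac12\mathbb E\Psi_b(\mathbf Z).\tag{10}$$
Write $\bar d=\sum w_a\phi(\rho_a)$. Since $\Gamma>0$, (4) gives $\bar d\le(\sum\eta_a^4)^{1/2}\le\sqrt{\ln m}$.

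**Step 1: Gaussian rows.** Let $\mathbf G$ be a standard Gaussian $b\times m$ matrix with rows $\mathbf g_i$, and put $d_{ij}=d(\mathbf g_i,\mathbf g_j)$. Then $\mathbb Ed_{ii}=\bar d$, and $\mathbb Ed_{ij}=0$ for $i\ne j$.

Let $K_\eta(x,y)$ be the density, relative to two independent standard Gaussians, of the equal mixture of the bivariate Gaussians with correlations $\eta$ and $-\eta$. It integrates to one in either argument. Mehler's formula gives $\mathbb EK_\eta^2=(1-\eta^4)^{-1}$. For $i\ne j$, define
$$B_{ij}=\frac1{b-1}\prod_{a\in\mathcal A}K_{\eta_a}(g_{ia},\mathbf o_a^T\mathbf g_j),$$
and set $B_{ii}=0$. All arguments in the product are independent, so
$$\mathbb E\sum_{i,j}B_{ij}d_{ij}=b\sum_{a\in\mathcal A}w_a\phi(\eta_a).$$

Let $R_i$ and $C_i$ be the row and column sums of $(B_{ij})$. Given $\mathbf g_i$, each is an average of $b-1$ independent variables of mean one. By the hypothesis on the $\eta_a$, these variables have unconditional second moment at most $b^{1/4}$. Hence $\mathbb E(R_i-1)^2$ and $\mathbb E(C_i-1)^2$ are $O(b^{-3/4})$.

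Let $D=\max_{i,j}|d_{ij}|$. The gradients of $d$ are
$$\nabla_{\mathbf x}d=\sum_aw_a\operatorname{sgn}(x_a)f(\mathbf o_a^T\mathbf y)\,\mathbf e_a,\qquad\nabla_{\mathbf y}d=\sum_aw_af(x_a)\operatorname{sgn}(\mathbf o_a^T\mathbf y)\,\mathbf o_a.\tag{11}$$
By orthonormality, their norms have bounded moments. Using (F2) with $q=16$, we get $(\mathbb ED^2)^{1/2}\le\bar d+Cb^{1/8}\lesssim b^{1/8}$.

The assignment problem has optimal dual variables satisfying $\alpha_i+\alpha_j'\ge d_{ij}$, with equality on an optimal permutation. After normalizing $\alpha_1=0$, all of them are at most $3D$ in absolute value. Therefore
$$\sum_{i,j}B_{ij}d_{ij}\le\max_\pi\sum_id_{i\pi(i)}+3D\sum_i\big(|R_i-1|+|C_i-1|\big).$$
Taking expectations gives
$$\mathbb E\Psi_b(\mathbf G)\ge\Gamma-Cb^{-1/4}.\tag{12}$$

**Step 2: Haar rows.** Let $\mathbf T=(\mathbf G\mathbf G^T/m)^{1/2}$. The matrix $\mathbf T^{-1}\mathbf G$ is independent of $\mathbf T$ and is distributed as the first $b$ rows of $\mathbf Z$, with which we identify it. By (F2), every fixed $L^q$ norm of $\varepsilon=\|\mathbf T-\mathbf I\|$ is $O(\sqrt{b/m})$. Condition on $\mathbf T$, fix $i,j\le b$, and put
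$$\Phi=d(\mathbf g_i,\mathbf g_j)-d(\mathbf z_i,\mathbf z_j).$$

We first bound the variance of $\Phi$. For a unit vector $\mathbf v$, the variable $\mathbf v^T(\mathbf g_i-\mathbf z_i)$ has $L^4$ norm $O(\varepsilon)$, and $\mathbf v^T\mathbf z_i$ has a bounded density. The signs of $\mathbf v^T\mathbf g_i$ and $\mathbf v^T\mathbf z_i$ thus differ with probability $O(\sqrt\varepsilon)$. From (11), orthonormality and the Cauchy–Schwarz inequality,
$$\mathbb E\|\nabla_{\mathbf Z}\Phi\|_F^2\lesssim\varepsilon^{1/4}+\varepsilon^4.$$
By (F1), $\operatorname{Var}\Phi$ obeys the same bound.

Next we bound the mean of $\Phi$. After left and right rotations, each product $f(g_{ia})f(\mathbf o_a^T\mathbf g_j)$ depends only on a $2\times2$ corner of $\mathbf Z$. By (F3) and Hölder's inequality, replacing that corner by a Gaussian one changes the mean by $O((1+\varepsilon)^2m^{-3/4})$. The mean then becomes
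$$\tfrac2\pi(s_i-1)(s_j-1)+s_is_j\phi(\rho_ac_{ij}),$$
where $s_i=\|\mathbf T\mathbf e_i\|$ and $c_{ij}$ is the cosine of the angle between $\mathbf T\mathbf e_i$ and $\mathbf T\mathbf e_j$. Here $|s_i-1|\le\varepsilon$, $c_{ii}=1$, and $|c_{ij}|\lesssim\varepsilon$ for $i\ne j$. The same calculation with $\mathbf T=\mathbf I$ handles the second term of $\Phi$. Since $\sum w_a\le\sqrt m$,
$$|\mathbb E\Phi|\lesssim(1+\varepsilon)^2\big(m^{-1/4}+\sqrt m\,\varepsilon^2+\varepsilon\bar d\big).$$

Averaging over $\mathbf T$ gives $\mathbb E|\Phi|\lesssim(b/m)^{1/16}\lesssim b^{-2}$. Summing over $i,j$ gives $\mathbb E|\Psi_b(\mathbf G)-\Psi_b(\mathbf Z)|\lesssim1/b$. Together with (10) and (12), this yields
$$\mathbb E\Psi_m(\mathbf Z)\ge\tfrac12\big(\Gamma-Cm^{-1/160}\big)\ge\Gamma/4.\qquad∎$$

### Proof of Lemma 4

Choose signs so that $\rho_a\ge0$. Put $\mathbf p_i=(|z_{ia}|)_{a\in\mathcal A}$ and $\mathbf q_i=(|\mathbf o_a^T\mathbf z_i|)_{a\in\mathcal A}$. Then
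$$\mathbb E\|\mathbf p_i-\mathbf q_i\|^2\le\sum_{a\in\mathcal A}\|\mathbf e_a-\mathbf o_a\|^2\le k/25.$$
For $i\ne j$, (F3) gives $\mathbb E\|\mathbf p_i-\mathbf p_j\|^2=(2-4/\pi+o(1))k$.

Both distances are $O(\sqrt m)$-Lipschitz in $\mathbf V$. By (F1) and a union bound, with probability $1-O(1/m)$, all $i\ne j$ satisfy
$$\|\mathbf p_i-\mathbf q_i\|\le0.2\sqrt k+C\sqrt{\ln m},\qquad\|\mathbf p_i-\mathbf p_j\|\ge0.8\sqrt k-C\sqrt{\ln m}.$$
For large $K$, each $\mathbf q_i$ is then strictly closest to $\mathbf p_i$. Problem (2) minimizes the sum of squared distances between matched points, so the identity is its unique solution. ∎

## Appendix E: Proofs of Theorems 1 and 3

We first verify the hypothesis of Lemma 1. Let $x_j$ be the midpoint of $I_j$. Let $X_j$ be the least $x\ge1$ such that, for every $2\le L\le r$, at least $L$ nonzero eigenvalues lie within $xL\Delta_j$ of $x_j$.

Moving from $x_j$ toward the middle of the spectrum, the density of $\mu$ stays at least $c/\Delta_j$ over a distance of order one. An interval of radius $y\Delta_j\le2\kappa$ around $x_j$ therefore has mass at least $cy$. On $\mathcal G$, an interval of larger radius contains all the eigenvalues. By (5), for large $x$,
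$$\Pr(X_j>x,\ \mathcal G)\lesssim\sum_{L\ge2}e^{L-cxL}\lesssim e^{-cx}.$$
Consequently, $\mathbb E[N(I_j)X_j^4;\mathcal G]\lesssim1$.

If $\lambda_a\in I_j$, Lemma 1 applies conditionally on the spectrum, with $g=CX_j\Delta_j$ and $L_*=r$. Using $\ln(1+xy)\le x\ln(1+y)$ for $x\ge1$, we obtain
$$\mathbb E\Big[\sum_{\lambda_a\in I_j}\ln\frac1{1-\rho_a^4};\ \mathcal G\Big]\lesssim\ln(1+\tau^2\hat\jmath^{-4/3})+r^{-2}.\tag{13}$$

### Proof of Theorem 1

Define
$$\mathcal I=\sum_{a\le r}\ln\frac1{1-\rho_a^4}.$$
By (5), the number of nonzero eigenvalues outside $[\lambda_-,\lambda_+]$ has bounded moments. On $\mathcal G$, Lemma 1 applies to them with $g=C(X_1+X_r)m^{-2/3}\ln m$. Adding their contribution to (13) gives
$$\mathbb E[\mathcal I;\mathcal G]\lesssim\int_0^\infty\ln(1+\tau^2x^{-4/3})\,dx+\ln(1+\tau^2\ln^4m)+1\lesssim\tau^{3/2}+\ln\ln m.$$
Put $c_1=1/1000$. Since $\tau^{3/2}/\ln m=(t/t^\star)^{3/2}$, Markov's inequality gives
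$$\Pr(\mathcal I>c_1\ln m)\le C(t/t^\star)^{3/2}+o(1).$$

Condition on $(\boldsymbol\Sigma,\mathbf S)$ with $\mathcal I\le c_1\ln m$. The matrix $\mathbf V$ remains Haar distributed, and $1-\rho_a^2\ge\frac12m^{-c_1}$ for every $a\le r$. For $\theta_a\in[0,1/2]$, define $\eta_a$ by
$$1-\eta_a^2=(1-\theta_a)(1-\rho_a^2).$$
With $x=\rho_a^2$ and $\theta=\theta_a$, we have $\eta_a^2\le(x+\theta)/(1+x\theta)$. Hence
$$1-\eta_a^4\ge\frac{(1-x^2)(1-\theta^2)}{(1+x\theta)^2}\ge(1-x^2)^2(1-\theta^2)^2.$$
Combining this with (4), we get
$$\sum_{a\in\mathcal A}\ln\frac1{1-\eta_a^4}\le2\mathcal I+3\sum_{a\in\mathcal A}\theta_a^2,\qquad\Gamma\ge\frac1\pi\sum_{a\in\mathcal A}w_a\theta_a(1-\rho_a^2).\tag{14}$$

*Fixed weights and small subsets.* Normalize $\sum w_a^2=1$ and take $\theta_a=w_a/2$. By (14), Lemma 3 applies with $\Gamma\ge m^{-c_1}/(4\pi)$. The success probability is at most $2\exp(-cm^{0.99})$. This proves the statement about weights, because they are fixed by the conditioning. It also permits a union bound over the at most $(m+1)^{\sqrt m}$ subsets of size $k\le\sqrt m$.

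*Large subsets.* For $k>\sqrt m$, take $w_a=k^{-1/2}$ and $\theta_a=\sqrt{c_1\ln m/k}$. The first bound in (14) is at most $5c_1\ln m<(\ln m)/160$. Also $\sum_{a\in\mathcal A}\rho_a^2\le\sqrt{k\mathcal I}\le k/2$, so $\Gamma\ge\sqrt{c_1\ln m}/(2\pi)$. Lemma 3 bounds the success probability by $2e^{-cm\ln m}$. A union bound over at most $2^m$ subsets completes the proof. ∎

### Proof of Theorem 3

Let $\mathcal B$ contain the indices $a\le r$ whose eigenvalues lie outside $[\lambda_-,\lambda_+]$ or in some $I_j$ with $\hat\jmath\le k_0$. For every $\mathcal A$ of size $k\ge k_0$,
$$\frac1{\sqrt k}\sum_{a\in\mathcal A}\rho_a^2\le\mathcal J\triangleq\frac1{\sqrt{k_0}}\sum_{a\in\mathcal B}\rho_a^2+\Big(\sum_{a\le r,\ a\notin\mathcal B}\rho_a^4\Big)^{1/2}.$$

Lemma 1 and Jensen's inequality give $\mathbb E\rho_a^2\lesssim tg^2+1/r$, conditionally on the spectrum. For the eigenvalues outside $[\lambda_-,\lambda_+]$ we use $\rho_a^2\le1$. On $\mathcal G$, the first sum in $\mathcal J$ thus has expectation $O(\tau k_0^{1/3}+1)$. By (13), the second has expectation $O(\tau^2k_0^{-1/3}+1/r)$. Hence
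$$\mathbb E[\mathcal J;\mathcal G]\lesssim\tau k_0^{-1/6}+k_0^{-1/2}.$$
By Markov's inequality, $\mathcal J\le\sqrt{c_1\ln m}/(2\pi)$ except with the probability stated in the theorem.

On this event, take $w_a=k^{-1/2}$ and $\eta_a^4=c_1\ln m/k$. The first condition of Lemma 3 holds because $k\ge\ln m$. By (4),
$$\Gamma\ge\sqrt{c_1\ln m}/\pi-\mathcal J\ge\sqrt{c_1\ln m}/(2\pi).$$
Lemma 3 and a union bound over all subsets complete the proof. ∎

## Appendix F: Proof of Theorem 2

Put $\Delta=m^{-2/3}k^{-1/3}$ and $\mathcal U=I_1\cup\dots\cup I_{8k}$. This interval has length $O(k\Delta)$. We claim that
$$\mathbb E\sum_{\lambda_a\in\mathcal U}\beta_a\lesssim\frac k{\Delta\sqrt t}.\tag{15}$$

**Local counts.** Fix $x_0\in\mathcal U$ and define
$$Q=\sum_{j=1}^m\frac{\Delta^2}{\Delta^2+(\lambda_j-x_0)^2}.$$
For an integer $i$, the interval $[x_0+i\Delta,x_0+(i+1)\Delta]$ has $\mu$-mass at most
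$$Cm\Delta\sqrt{(k+|i|)\Delta}\lesssim\sqrt{1+|i|}.$$
The zero eigenvalues contribute $O(m\Delta^2)=O(1)$ to $Q$. By (5) and Minkowski's inequality, $\mathbb EQ^3\lesssim1$.

**Level repulsion.** Let $\chi$ be a $[0,1]$-valued, $1/\Delta$-Lipschitz function that equals one within distance $\Delta$ of $x_0$ and vanishes beyond distance $2\Delta$. Write $\chi_i=\chi(\lambda_i)$, and let $N_0\le17Q$ count the eigenvalues within $4\Delta$ of $x_0$. Consider the vector field
$$\zeta_i=\chi_i\Big(\sum_{j>i}\chi_j-\sum_{j<i}\chi_j\Big),\qquad i\le r.$$
It satisfies $\sum_i\zeta_i=0$, $\sum_i|\zeta_i|\le N_0^2$, and $|\operatorname{div}\boldsymbol\zeta|\le N_0^2/\Delta$.

The ordered nonzero eigenvalues have density proportional to
$$\prod_{i<j}(\lambda_i-\lambda_j)\prod_ie^{-\psi(\lambda_i)},\qquad\psi(x)=\tfrac12\big(mx-(|m-n|-1)\ln x\big).$$
This density vanishes when two eigenvalues meet. Integration by parts therefore gives
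$$\mathbb E\sum_{i<j}\frac{\zeta_i-\zeta_j}{\lambda_i-\lambda_j}=\mathbb E\Big[\sum_i\zeta_i\psi'(\lambda_i)-\operatorname{div}\boldsymbol\zeta\Big].\tag{16}$$
We bound its terms as follows.

- If $i<j$ and both eigenvalues lie within $4\Delta$ of $x_0$, then
$$\frac{\zeta_i-\zeta_j}{\lambda_i-\lambda_j}\ge\frac{\chi_i\chi_j}{\lambda_i-\lambda_j}-\frac{N_0}\Delta.$$
- If $|\lambda_j-x_0|>4\Delta$, then $\zeta_j=0$. Using $\sum_i\zeta_i=0$, we get
$$\Big|\sum_{i\ne j}\frac{\zeta_i}{\lambda_i-\lambda_j}\Big|\le\frac{4N_0^2\Delta}{(\lambda_j-x_0)^2}.$$
These bounds sum to $O(N_0^2Q/\Delta)$.
- On the support of $\chi$ we have $|\psi''|\lesssim m$. Hence $|\sum_i\zeta_i\psi'(\lambda_i)|\lesssim N_0^2m\Delta\le N_0^2/\Delta$.

Substituting in (16) yields
$$\mathbb E\sum_{i<j\le r}\frac{\chi_i\chi_j}{\lambda_i-\lambda_j}\lesssim\frac1\Delta.$$

If $|\lambda_a-x_0|\le\Delta/2$, then
$$\sqrt t\,\beta_a\le\sum_{j\ne a}\frac{\chi_a\chi_j}{|\lambda_a-\lambda_j|}+\frac{C\sqrt Q}\Delta.$$
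There are at most $2Q$ such indices $a$, so the expected sum of their $\beta_a$ is $O(1/(\Delta\sqrt t))$. Covering $\mathcal U$ by $O(k)$ intervals of length $\Delta$ proves (15).

**Conclusion.** By (5), $N(\mathcal U)\ge k$ with probability $1-O(e^{-k})$. On that event, each of the leading $k$ eigenvalues lies in $\mathcal U$ or above $\lambda_+$. The expected number above $\lambda_+$ is $O(1)$. Lemma 2 on $\mathcal G$, (15) and Markov's inequality now give
$$\Pr\Big(\sum_{a\le k}(1-\rho_a^2)>\frac k{50}\Big)\le\frac C{\Delta\sqrt t}+\frac Ck+o(1).$$
Lemma 4 completes the proof. ∎

## Appendix G: Justification of Remark 2

Consider the permutation minimizing $\|\frac1t\sum_i\mathbf y_i\mathbf y_i^T-\sigma^2\mathbf I-\boldsymbol\Pi\mathbf A\mathbf A^T\boldsymbol\Pi^T\|$. By (F2), the covariance estimation error is $O(\sqrt{m/t})$ with high probability. It therefore suffices to show that every nonidentity permutation changes $\mathbf A\mathbf A^T$ by at least a constant in spectral norm.

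Let $\pi$ move $s$ indices. Choose a set $\mathcal S$ of $\lceil s/8\rceil$ indices with $\pi(\mathcal S)\cap\mathcal S=\emptyset$. Put $J=\{j:j,\pi(j)\notin\mathcal S\}$, so that $|J|\ge m/2$. With high probability, all row submatrices of this size satisfy $\|\mathbf A_J\|\lesssim1$ and $\|\mathbf A_J\|_F^2\gtrsim m$.

Condition on the rows outside $\mathcal S$, and suppose that $\mathbf A_J$ satisfies these bounds. For $i\in\mathcal S$, row $i$ of the difference, restricted to $J$, equals $\mathbf A_J\mathbf a_i$ minus a fixed vector, where $\mathbf a_i$ is row $i$ of $\mathbf A$. By Gaussian concentration, its norm is below a small constant with probability at most $e^{-cm}$, independently over $i\in\mathcal S$. Finally, $\sum_{s\ge2}m^se^{-cms/8}\to0$. ∎

## References

[1] H. Liu and A. Scaglione, "Shuffled linear regression via spectral matching," arXiv:2410.00078.

[2] S. Umeyama, "An eigendecomposition approach to weighted graph matching problems," *IEEE Trans. Pattern Anal. Mach. Intell.*, 1988.

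[3] H. Liu, A. Scaglione, and H.-T. Wai, "Blind graph matching using graph signals," arXiv:2306.15747.

[4] A. Pananjady, M. J. Wainwright, and T. A. Courtade, "Linear regression with an unknown permutation: Statistical and computational limits," arXiv:1608.02902.

[5] L. Lufkin, Y. Wu, and J. Xu, "Sharp information-theoretic thresholds for shuffled linear regression," arXiv:2402.09693.

[6] Y. Han, P. Rigollet, and G. Stepaniants, "Covariance alignment: From maximum likelihood estimation to Gromov–Wasserstein," arXiv:2311.13595.

[7] L. Ganassali, M. Lelarge, and L. Massoulié, "Spectral alignment of correlated Gaussian matrices," arXiv:1912.00231.

[8] Z. Fan, C. Mao, Y. Wu, and J. Xu, "Spectral graph matching and regularized quadratic relaxations I: The Gaussian model," arXiv:1907.08880.

[9] S. Gong and Z. Li, "The Umeyama algorithm for matching correlated Gaussian geometric models in the low-dimensional regime," arXiv:2402.15095.

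[10] X. Niu, T. Schramm, and J. Xu, "High-dimensional Procrustes matching via tree counts," arXiv:2607.08538.

[11] S. Chatterjee, *Superconcentration and Related Topics*. Springer, 2014.

[12] C. Bordenave, G. Lugosi, and N. Zhivotovskiy, "Noise sensitivity of the top eigenvector of a Wigner matrix," *Probab. Theory Related Fields*, 2020.

[13] L. Benigni, "Eigenvectors distribution and quantum unique ergodicity for deformed Wigner ensemble," *Ann. Inst. H. Poincaré Probab. Statist.*, 2020.

[14] M. Wahl, "Lower bounds for invariant statistical models with applications to principal component analysis," *Ann. Inst. H. Poincaré Probab. Statist.*, 2022.

[15] P. von Soosten and S. Warzel, "Random characteristics for Wigner matrices," *Electron. Commun. Probab.*, 2019.

[16] Z. D. Bai and J. W. Silverstein, "Exact separation of eigenvalues of large dimensional sample covariance matrices," *Ann. Probab.*, 1999.

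[17] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, 1975.

[18] S. Dallaporta, "Eigenvalue variance bounds for covariance matrices," *Markov Process. Related Fields*, 2015.

[19] G. W. Anderson, A. Guionnet, and O. Zeitouni, *An Introduction to Random Matrices*. Cambridge Univ. Press, 2010.

[20] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[21] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Springer, 1986.

[22] P. Diaconis, M. L. Eaton, and S. L. Lauritzen, "Finite de Finetti theorems in linear models and multivariate analysis," *Scand. J. Statist.*, 1992.

[23] O. N. Feldheim and S. Sodin, "A universality result for the smallest eigenvalues of certain sample covariance matrices," *Geom. Funct. Anal.*, 2010.

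[24] P. J. Forrester and E. M. Rains, "Interrelationships between orthogonal, unitary and symplectic matrix ensembles," in *Random Matrix Models and Their Applications*, 2001.

[25] J. B. Hough, M. Krishnapur, Y. Peres, and B. Virág, "Determinantal processes and independence," *Probab. Surv.*, 2006.

[26] F. Götze and A. Tikhomirov, "The rate of convergence for spectra of GUE and LUE matrix ensembles," *Cent. Eur. J. Math.*, 2005.

[27] Y. Yu, T. Wang, and R. J. Samworth, "A useful variant of the Davis–Kahan theorem for statisticians," *Biometrika*, 2015.
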